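\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Zsp}{\mathsf{Z}}
\newcommand{\Ltwo}{\mathsf{L}^2(\pi)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp variance comparisons between frozen and refreshed\\ Carlin \& Chib-type samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare two Markov chain Monte Carlo algorithms for mixture models: the \emph{Metropolised Carlin \& Chib-type} (MCC) sampler, and the \emph{frozen} (FCC) sampler, which omits the refreshment of the continuous component. Douc, Maire and Olsson proved that the MCC sampler has the smaller asymptotic variance for functions of the discrete component, and asked about the continuous one. We show that there the ordering fails, even under exact refreshment, and replace it by an inequality that holds for all square integrable functions and contains their theorem. Refreshment multiplies the asymptotic variance by at most $(1+\sqrt2)/2$ if the refreshment kernels are positive, and by at most $4/3$ if they are merely invariant. Both constants are optimal. The bounds hold at every sample size and need no summability assumption on the refreshed chain. Conversely, for functions of the discrete component, we find the largest possible cost of freezing in terms of the $\chi^2$-divergences of the pseudo-priors.
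\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider the problem of sampling the law $\pi$ of a pair $(M,Z)$, where $M$ is a discrete index and $Z$ is typically continuous. The Gibbs sampler changes index rarely when the strata of $\pi$ are far apart. The \emph{pseudo-prior method} of Carlin and Chib \cite{CC} avoids this by drawing a candidate in every other stratum, selecting the current point or one of the candidates, and then \emph{refreshing} the selected point within its stratum. Douc, Maire and Olsson \cite{DMO} studied the MCC sampler, in which the refreshment is a Metropolis--Hastings step, and introduced the cheaper FCC sampler, in which it is left out. Their main theorem says that, for functions of $M$ with absolutely summable autocovariances, the asymptotic variance of the MCC sampler is at most that of the FCC sampler. In their conclusion they pose the extension to the continuous component as an open problem.

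The restriction comes from the available tools. The MCC kernel is a product $PQ$ of the FCC kernel $P$ and a refreshment kernel $Q$. It is in general not reversible, so the Peskun--Tierney ordering \cite{Tie} does not apply. The ordering of Maire, Douc and Olsson \cite[Theorem~4]{MDO} allows general functions $f$, but concerns an estimator that averages $f$ both before and after each refreshment. It passes to the output of $PQ$ when $Qf=f$; see \cite[Lemma~18]{MDO} and the generalisation by Andrieu and Livingstone \cite[Theorem~3.1]{AL}, who avoid summability by discounting the autocovariances. Without this invariance, products need not be ordered \cite[Remark~19]{MDO}. That counterexample rests on an antithetic kernel, however, whereas the FCC kernel is a positive operator.

We show that the answer to the open problem is negative: in a model with four states, exact refreshment makes the estimator of $\E[Z]$ worse (Section~\ref{sec:four}). Our main result, Theorem~\ref{thm:main}, limits the size of this effect. Write the asymptotic variance of the FCC sampler as $V+2G$, where $V$ is the variance of $f$ under $\pi$, and let $D$ be half the mean squared change of $f$ during one refreshment. Then the normalised variance of the stationary MCC sampler is, at every sample size, at most
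\[
V+G+\sqrt{G(G+D)}.
\]
For functions of $M$ we have $D=0$ and recover the theorem of \cite{DMO}. For the refreshments used in the experiments of \cite{DMO}, and more generally whenever $D\le V$, the bound is at most $(1+\sqrt2)/2$ times $V+2G$. A companion inequality covers non-reversible refreshments and gives the factor $4/3$. Neither constant can be lowered (Theorem~\ref{thm:sharp}). These guarantees are similar in spirit to that of Gagnon and Maire \cite{GM}, who compare lifted samplers with their reversible counterparts up to a factor $2$ and an additive term.

We also bound the loss in the other direction, which was assessed by simulation in \cite{DMO}. For functions of $M$, Theorem~\ref{thm:converse} gives the optimal factor by which freezing can increase the asymptotic variance, and an exact formula when there are two strata. Both involve second moments of importance weights, as do the results of Deligiannidis and Lee \cite{DL} on independence samplers and of Sherlock \cite{She} on pseudo-marginal algorithms.

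Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:algs} recalls the samplers. All results are stated and proved in Section~\ref{sec:theory}. Section~\ref{sec:num} evaluates them on two examples, and Section~\ref{sec:concl} records what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Let $\pi$ be a probability measure, and let $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ be the scalar product and norm of the real space $\Ltwo$. A Markov kernel $T$ leaving $\pi$ invariant is a contraction of $\Ltwo$, and it is self-adjoint if it is $\pi$-reversible. We call $T$ \emph{positive} if it is $\pi$-reversible and $\ip{g}{Tg}\ge0$ for all $g\in\Ltwo$. For a chain $\{X_k;k\ge0\}$ with kernel $T$ and $X_0\sim\pi$, and for $f\in\Ltwo$ with $\bar f:=f-\pi(f)$, we set
\begin{equation}\label{eq:vN}
v_N(f,T):=\frac1N\Var\Big(\sum_{k=0}^{N-1}f(X_k)\Big)
=\|\bar f\|^2+2\sum_{k=1}^{N-1}\Big(1-\frac kN\Big)\ip{\bar f}{T^k\bar f}.
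\end{equation}
The asymptotic variance $v(f,T)$ is the limit of $v_N(f,T)$, when this exists in $[0,\infty]$.

If $S$ is a self-adjoint contraction and $e_x$ is the spectral measure of $x\in\Ltwo$ for $S$, we write
\begin{equation}\label{eq:variational}
|x|_S^2:=\int_{[-1,1]}\frac{e_x(\rmd s)}{1-s}
=\sup_{g\in\Ltwo}\big\{2\ip xg-\ip g{(I-S)g}\big\}\in[0,\infty].
\end{equation}
This variational formula is classical; see \cite{CPS,AV} for its use in comparing samplers. It follows by completing the square for the invertible operator $(1+\varepsilon)I-S$ and taking the supremum over $\varepsilon>0$.

Given a positive kernel $P$ and $f\in\Ltwo$, we use throughout the abbreviations
\begin{equation}\label{eq:VG}
V:=\|\bar f\|^2,\qquad
G:=\sum_{k\ge1}\ip{\bar f}{P^k\bar f}=|P^{1/2}\bar f|_P^2=|\bar f|_P^2-V .
\end{equation}
The terms of the series are nonnegative, so $v(f,P)=V+2G$ by monotone convergence. For $G<\infty$ and $d\ge0$ we put
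\begin{equation}\label{eq:Psi}
\Psi(d):=V+G+\sqrt{G(G+d)}
=V+\inf_{\tau>0}\Big\{\frac{(1+\tau)^2}{2\tau}\,G+\frac\tau2\,d\Big\}.
\end{equation}
In particular, $\Psi(0)=v(f,P)$.

\subsection{Mixture models}

A mixture model is a distribution $\pi$ on $\{1,\dots,n\}\times\Zsp$, $n\ge2$, with a density $\pi(m,z)$ with respect to the product of the counting measure and a $\sigma$-finite measure $\nu$. We write $\pi_m>0$ for the probability of the stratum $m$ and $\pi(\cdot\mid m)$ for the conditional law of $Z$. The \emph{pseudo-priors} $\rho_1,\dots,\rho_n$ are probability densities with respect to $\nu$. They define the extended density
\[
\bar\pi(m,u):=\pi(m,u_m)\prod_{j\ne m}\rho_j(u_j)\qquad(u\in\Zsp^n).
\]
If $(M,U)\sim\bar\pi$, then $Y:=(M,U_M)$ has law $\pi$.

\section{Carlin \& Chib-type samplers for mixture models}
\label{sec:algs}

For each $m$, let $K_m$ be a Markov kernel on $\Zsp$ leaving $\pi(\cdot\mid m)$ invariant. We call these the \emph{refreshment kernels}. All samplers considered here are instances of Algorithm~\ref{alg:main}.

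\begin{algorithm}[H]
\caption{One transition from the state $(m,z)$}\label{alg:main}
\begin{enumerate}[(i)]
\item Put $U_m=z$ and generate $U_j\sim\rho_j$ independently for $j\ne m$.
\item Select an index $M'\sim\bar\pi(\cdot\mid U)$.
\item Generate $Z'\sim K_{M'}(U_{M'},\cdot)$ and move to $(M',Z')$.
\end{enumerate}
\end{algorithm}

In the terminology of \cite{DMO}, the exact choice $K_m(z,\cdot)=\pi(\cdot\mid m)$ gives the \emph{CC-type sampler}, Metropolis--Hastings kernels give the \emph{MCC sampler}, and $K_m=I$ gives the \emph{FCC sampler}. The first is a special case of the second.

Let $P$ be the kernel taking $(m,z)$ to $(M',U_{M'})$, and let
\[
Q\big((m,z),\rmd m'\times\rmd z'\big):=\delta_m(\rmd m')K_m(z,\rmd z').
\]
The FCC sampler has kernel $P$, and Algorithm~\ref{alg:main} has kernel $PQ$. Conditioning on $M$ shows that $Q$ leaves $\pi$ invariant, and that it is reversible, or positive, whenever all the $K_m$ are. Exact refreshment is an orthogonal projection and is therefore positive. So are independence Metropolis--Hastings kernels, which are the ones used in the experiments of \cite{DMO}; see \cite{RU} for this and further examples.

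\section{Theoretical results}
\label{sec:theory}

\subsection{Composition of a positive kernel with an invariant kernel}

We begin with a result on a general state space. The operator $S$ in its proof is a version of the sandwich operator of Hobert and Marchev \cite{HM}. The new difficulty is that the variance is a bilinear form in two different vectors, which coincide when $Qf=f$.

\begin{thm}\label{thm:general}
Let $P$ be a positive kernel and let $f\in\Ltwo$ satisfy $v(f,P)<\infty$.
\begin{enumerate}[(i)]
\item If $Q$ is $\pi$-reversible, then $v(f,PQ)$ exists, and for all $N\ge1$,
\[
v_N(f,PQ)\le\Psi\big(\ip f{(I-Q)f}\big).
\]
\item Let $Q_0,Q_1,\dots$ leave $\pi$ invariant, and let $f_0\in\Ltwo$ satisfy $Q_kf_0=f_0$ for all $k$. Let $\{X_k;k\ge0\}$ be the Markov chain with $X_0\sim\pi$ whose transition from time $k$ to time $k+1$ is $PQ_k$. Then for all $N\ge1$,
\[
\frac1N\Var\Big(\sum_{k=0}^{N-1}f(X_k)\Big)\le\Psi\big(2\|f-f_0\|^2\big).
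\]
\end{enumerate}
\end{thm}

\begin{proof}
Subtracting $\pi(f)$ from $f$ and from $f_0$, we may assume that $\pi(f)=0$. Put $A:=P^{1/2}$ and $L:=I-P$. By \eqref{eq:variational} and \eqref{eq:VG},
\begin{equation}\label{eq:basic}
2t\ip{Af}g-\ip g{Lg}\le t^2G\qquad(t\in\mathbb R,\ g\in\Ltwo).
\end{equation}

(i) Let $D:=\ip f{(I-Q)f}$, $x:=Af$, $y:=AQf$ and $S:=AQA$. The operator $S$ is a self-adjoint contraction, and $(PQ)^k=AS^{k-1}AQ$ for $k\ge1$. Hence \eqref{eq:vN} reads
\begin{equation}\label{eq:bilinear}
v_N(f,PQ)=V+2\ip x{\phi_N(S)y},\qquad
\phi_N(s):=\sum_{k=1}^{N-1}\Big(1-\frac kN\Big)s^{k-1}.
\end{equation}
We have $\phi_N(1)=(N-1)/2$ and $(1-s)\phi_N(s)=1-N^{-1}\sum_{k=0}^{N-1}s^k$, where the average of the powers $s^k$ lies in $[0,1]$ for $|s|\le1$. Therefore
\begin{equation}\label{eq:phi}
0\le\phi_N(s)\le\frac1{1-s},\qquad\lim_{N\to\infty}\phi_N(s)=\frac1{1-s}\qquad(s\in[-1,1]).
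\end{equation}

For $\tau\in\mathbb R$ and $g\in\Ltwo$, using first that $Q$ is a contraction and then \eqref{eq:basic},
\begin{align*}
2\ip{x+\tau y}g-\ip g{(I-S)g}
&=2\ip f{Ag}+\ip{Ag+\tau f}{Q(Ag+\tau f)}-\tau^2\ip f{Qf}-\|g\|^2\\
&\le2\ip f{Ag}+\|Ag+\tau f\|^2-\tau^2\ip f{Qf}-\|g\|^2\\
&=2(1+\tau)\ip{Af}g-\ip g{Lg}+\tau^2D\\
&\le(1+\tau)^2G+\tau^2D.
\end{align*}
Taking the supremum over $g$ gives
\begin{equation}\label{eq:key}
|x+\tau y|_S^2\le(1+\tau)^2G+\tau^2D<\infty\qquad(\tau\in\mathbb R).
\end{equation}
Now let $\tau>0$ and polarise:
\[
4\tau\ip x{\phi_N(S)y}
=\ip{x+\tau y}{\phi_N(S)(x+\tau y)}-\ip{x-\tau y}{\phi_N(S)(x-\tau y)}.
\]
By \eqref{eq:phi}, \eqref{eq:key} and dominated convergence, both scalar products on the right have finite limits. Thus $v(f,PQ)$ exists. Moreover, the second one is nonnegative and the first is at most $|x+\tau y|_S^2$, so
\[
v_N(f,PQ)\le V+\frac{(1+\tau)^2}{2\tau}\,G+\frac\tau2\,D .
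\]
The claim follows from \eqref{eq:Psi}.

(ii) Fix $N$. Define $g_{N-1}:=f$ and, for $k=N-2,\dots,0$,
\[
\tilde g_k:=Q_kg_{k+1},\qquad g_k:=f+P\tilde g_k .
\]
Then $P\tilde g_k(X_k)$ is the conditional expectation of $\sum_{j=k+1}^{N-1}f(X_j)$ given $X_k$. As every $X_k$ has law $\pi$,
\begin{equation}\label{eq:varsum}
\Var\Big(\sum_{k=0}^{N-1}f(X_k)\Big)=NV+2\sum_{k=0}^{N-2}\ip f{P\tilde g_k}.
\end{equation}
Put $f_1:=f-f_0$ and $a_k:=\|g_k-f_0\|^2$. Since $\tilde g_k-f_0=Q_k(g_{k+1}-f_0)$, we have $\|\tilde g_k-f_0\|^2\le a_{k+1}$. Expanding the squares with $\tilde g_k=P\tilde g_k+L\tilde g_k$, we obtain
\begin{align*}
a_k-a_{k+1}&\le\|f_1+P\tilde g_k\|^2-\|\tilde g_k-f_0\|^2\\
&=\|f_1\|^2+2\ip f{P\tilde g_k}-2\ip{P\tilde g_k}{L\tilde g_k}-\|f_0-L\tilde g_k\|^2 .
\end{align*}
Dropping the last term gives, for $\tau>0$,
\begin{align*}
2\ip f{P\tilde g_k}+\tau(a_k-a_{k+1})
&\le\tau\|f_1\|^2+2(1+\tau)\ip{Af}{A\tilde g_k}-2\tau\ip{A\tilde g_k}{LA\tilde g_k}\\
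&\le\tau\|f_1\|^2+\frac{(1+\tau)^2}{2\tau}\,G,
\end{align*}
where the last step is \eqref{eq:basic} with $t=(1+\tau)/(2\tau)$ and $g=A\tilde g_k$, multiplied by $2\tau$. We sum over $k$ and use $a_0\ge0$ and $a_{N-1}=\|f_1\|^2$ to get
\[
2\sum_{k=0}^{N-2}\ip f{P\tilde g_k}\le N\Big(\tau\|f_1\|^2+\frac{(1+\tau)^2}{2\tau}\,G\Big).
\]
Together with \eqref{eq:varsum} and \eqref{eq:Psi}, this proves (ii).
\end{proof}

\subsection{The MCC sampler vs.\ the FCC sampler for arbitrary functions}

From now on, $P$ and $Q$ are the kernels of Section~\ref{sec:algs}. Lemma~\ref{lem:positive} below shows that $P$ is positive, so the notation \eqref{eq:VG}--\eqref{eq:Psi} applies. For $f\in\Ltwo$ and $Y=(M,Z)\sim\pi$, let
\[
D:=\ip f{(I-Q)f},\qquad W:=\E\big[\Var(f(Y)\mid M)\big].
\]

\begin{thm}\label{thm:main}
For any mixture model, any pseudo-priors and any $f\in\Ltwo$ with $v(f,P)<\infty$, the following bounds hold for all $N\ge1$.
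\begin{enumerate}[(i)]
\item If the refreshment kernels are reversible, as in every MCC sampler, then $v(f,PQ)$ exists and
\[
v_N(f,PQ)\le V+G+\sqrt{G(G+D)}\le v(f,P)+\frac D2 .
\]
\item If in addition $D\le V$, which is true for every $f$ when the refreshment kernels are positive, then
\[
v_N(f,PQ)\le\frac{1+\sqrt2}2\,v(f,P).
\]
\item For arbitrary refreshment kernels,
\[
v_N(f,PQ)\le V+G+\sqrt{G(G+2W)}\le\frac43\,v(f,P).
\]
\end{enumerate}
\end{thm}

\begin{proof}
The existence of the limit and the first bound in (i) are Theorem~\ref{thm:general}(i). The second bound is the choice $\tau=1$ in \eqref{eq:Psi}.

If $Q$ is positive, then $D=V-\ip{\bar f}{Q\bar f}\le V$. The choice $\tau=\sqrt2-1$ in \eqref{eq:Psi} gives $\Psi(V)\le\frac{1+\sqrt2}2(V+2G)$, which proves (ii).

For (iii), apply Theorem~\ref{thm:general}(ii) with $Q_k=Q$ and $f_0(m,z):=\E[f(Y)\mid M=m]$. This function is fixed by $Q$, and $\|f-f_0\|^2=W\le V$. Finally, $\tau=1/3$ gives $\Psi(2V)\le\frac43(V+2G)$.
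\end{proof}

\begin{rem}\label{rem:recover}
If $f(m,z)=h(m)$, then $D=W=0$, and therefore
\[
\sup_{N\ge1}v_N(h,PQ)\le v(h,P).
\]
This is trivially true also when the right-hand side is infinite. It contains the main theorem of \cite{DMO}, and requires neither summable autocovariances nor reversible refreshment. By Theorem~\ref{thm:general}(ii), this bound and Theorem~\ref{thm:main}(iii) remain valid if the refreshment kernels vary with the iteration according to a fixed schedule.
\end{rem}

It remains to check the positivity of $P$. Its reversibility was proved in \cite{DMO}, and the argument below is the usual one for data augmentation \cite{LWK}.

\begin{lem}\label{lem:positive}
The kernel $P$ is positive. With $(M,U)\sim\bar\pi$ and $Y=(M,U_M)$,
\begin{equation}\label{eq:dirichlet}
\ip g{(I-P)g}=\E\big[\Var(g(Y)\mid U)\big]\qquad(g\in\Ltwo).
\end{equation}
\end{lem}

\begin{proof}
Step (i) of Algorithm~\ref{alg:main} samples the conditional law of $U$ given $Y$, and Step (ii) samples that of $Y$ given $U$. Hence $Pg(Y)=\E[\E[g(Y)\mid U]\mid Y]$, and for $g,g'\in\Ltwo$,
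\[
\ip{g'}{Pg}=\E\big[\E[g'(Y)\mid U]\,\E[g(Y)\mid U]\big].
\]
This form is symmetric and nonnegative, and taking $g'=g$ yields \eqref{eq:dirichlet}.
\end{proof}

\subsection{Optimality of the bounds}
\label{sec:sharp}

The proof of Theorem~\ref{thm:main} uses nothing about the FCC kernel except its positivity. Nevertheless, the bounds are approached by Carlin \& Chib-type samplers with only two strata.

\begin{thm}\label{thm:sharp}
Let $\gamma>0$. In each of the following cases there is a sequence of models with $n=2$, with pseudo-priors and with functions $f$ of $z$ alone, along which $V\to1$, $G\to\gamma$ and the stated properties hold.
\begin{enumerate}[(i)]
\item For any given $\theta\in(0,1]$: the $K_m$ are positive Metropolis--Hastings kernels, equal to exact refreshment if $\theta=1$, and
\[
D\to\theta,\qquad v(f,PQ)\to1+\gamma+\sqrt{\gamma(\gamma+\theta)}.
\]
\item Each $K_m$ is a product of two Metropolis--Hastings kernels, and
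\[
W\to1,\qquad v(f,PQ)\to1+\gamma+\sqrt{\gamma(\gamma+2)}.
\]
\end{enumerate}
Consequently, none of the constants $1/2$, $(1+\sqrt2)/2$ and $4/3$ in Theorem~\ref{thm:main} can be decreased.
\end{thm}

\begin{proof}
We use twice that, for $d>0$,
\begin{equation}\label{eq:max}
\max_{t>0}\frac{2(\gamma+t\sqrt{d\gamma})}{1+t^2}=\gamma+\sqrt{\gamma(\gamma+d)}.
\end{equation}
Indeed, with $t=\tan(\alpha/2)$ the fraction equals $\gamma+\gamma\cos\alpha+\sqrt{d\gamma}\sin\alpha$.

(i) Let $a>b>0$, $\varepsilon,\eta\in(0,1)$, $\Zsp=\{\pm a,\pm b\}$ and $\pi_1=\pi_2=1/2$. Put
\begin{equation}\label{eq:four}
\pi(\cdot\mid1)=\varepsilon\delta_a+(1-\varepsilon)\delta_b,\qquad
\rho_1=(1-\eta)\delta_a+\eta\delta_b,
\end{equation}
and let $\pi(\cdot\mid2)$ and $\rho_2$ be their images under $z\mapsto-z$. Take $K_m(z,\cdot)=(1-\theta)\delta_z+\theta\pi(\cdot\mid m)$. This kernel is positive, and it is the Metropolis--Hastings kernel having itself as proposal.

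Call $g$ \emph{odd} if $g(2,-z)=-g(1,z)$, and identify it with the pair $(g_a,g_b):=(g(1,a),g(1,b))$. Odd functions are centred, and $P$ and $Q$ preserve them. If $U=(a,-a)$ or $U=(b,-b)$, the two indices are equally likely, so an odd function has conditional mean zero. Otherwise the point of modulus $a$ is selected with probability
\[
q:=\frac{\varepsilon\eta}{\varepsilon\eta+(1-\varepsilon)(1-\eta)} .
\]
Hence, for odd $g$,
\[
Pg=\ell(g)\varphi,\qquad\text{where}\quad\varphi:=(-\eta,1-\eta),\quad\ell(g):=(1-q)g_b-qg_a .
\]
The two numbers
\[
\ell(\varphi)=(1-q)(1-\eta)+q\eta,\qquad
\ell(Q\varphi)=(1-\theta)\ell(\varphi)+\theta(1-2q)(1-\varepsilon-\eta)
\]
lie in $(-1,1)$. For odd $f$ and $k\ge1$ we have $P^kf=\ell(f)\ell(\varphi)^{k-1}\varphi$ and $(PQ)^kf=\ell(Qf)\ell(Q\varphi)^{k-1}\varphi$. Thus
\begin{equation}\label{eq:exact}
G=\frac{\ip f\varphi\,\ell(f)}{1-\ell(\varphi)},\qquad
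v(f,PQ)=V+\frac{2\ip f\varphi\,\ell(Qf)}{1-\ell(Q\varphi)} .
\end{equation}

Now take $f(m,z)=z$, fix $c>0$, and let $\varepsilon\to0$ with $\eta=c\varepsilon$, $a=\varepsilon^{-1/2}$ and $b=(c\gamma\varepsilon)^{1/2}$. Then $q=O(\varepsilon^2)$ and $V\to1$. The mean of $f$ on the first stratum is $\mu=\sqrt\varepsilon+(1-\varepsilon)b$, so $D=\theta(V-\mu^2)\to\theta$. Furthermore,
\[
\ip f\varphi\sim b,\quad\ell(f)\sim b,\quad\ell(Qf)\sim b+\theta\sqrt\varepsilon,\quad
1-\ell(\varphi)\sim c\varepsilon,\quad1-\ell(Q\varphi)\sim(c+\theta)\varepsilon .
\]
By \eqref{eq:exact},
\[
G\to\gamma,\qquad v(f,PQ)\to1+\frac{2(c\gamma+\theta\sqrt{c\gamma})}{c+\theta}.
\]
We conclude by taking $c=\theta/t^2$, where $t$ is the maximiser in \eqref{eq:max} for $d=\theta$.

(ii) Let $J\ge2$, $p\in(1/2,1)$, $\Zsp=\{-J,\dots,J\}$ and $\pi_1=\pi_2=1/2$. Put $\pi(\cdot\mid2)=\rho_2=\delta_0$, and let $\pi(\cdot\mid1)$ be uniform on $\Zsp\setminus\{0\}$. Set $\rho_1(\pm j)=(1-p)/(2Jp)$ for $2\le j\le J$, and divide the remaining mass, which exceeds $(2p-1)/p$, equally between $1$ and $-1$. From $(1,\pm j)$, the kernel $P$ stays in place with probability
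\[
r_j:=\frac1{1+2J\rho_1(j)}
\]
and otherwise moves to $(2,0)$. Thus $r_j=p$ for $j\ge2$, while $r_1\to0$ as $J\to\infty$.

Let $K_2=I$. Let $K_1$ keep the sign of $z$ and send its modulus $j$ to $j-1$, where moduli are read modulo $J$ in $\{1,\dots,J\}$. This rotation is the reflection $j\mapsto1-j$ followed by the reflection $j\mapsto-j$. Each reflection is a symmetric proposal that is always accepted, and hence a Metropolis--Hastings kernel.

Identify $x\in\mathbb R^J$ with the function of $z$ that equals $\pm\sqrt{2J}\,x_j$ at $\pm j$ and vanishes at $0$. This is an isometry into $\Ltwo$, and these functions have mean zero on each stratum, so that $W=V$. By the symmetry of $\rho_1$, the function $Px$ vanishes at $(2,0)$. Hence $P$ and $Q$ preserve this subspace, with
\[
(Px)_j=r_jx_j,\qquad(PQx)_j=r_jx_{j-1}.
\]
Since $\max_jr_j<1$, all autocovariances decay geometrically.

Let $f$ correspond to $x_1=1$ and $x_j=b\lambda^{j-2}$ for $j\ge2$, where $b>0$ and $\lambda\in(0,1)$. Put $\Sigma:=b^2/(1-\lambda^2)$. As $J\to\infty$,
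\[
V\to1+\Sigma,\qquad G=\sum_{j=1}^J\frac{r_jx_j^2}{1-r_j}\to\frac{p\Sigma}{1-p}.
\]
All $x_j$ are positive, and $((PQ)^kx)_j=p^kx_{j-k}$ for $k<j$. Keeping only these terms,
\[
v(f,PQ)-V\ge2\sum_{j=2}^J\sum_{k=1}^{j-1}p^kx_jx_{j-k}\longrightarrow\frac{2p(\lambda\Sigma+b)}{1-p\lambda}\qquad(J\to\infty).
\]
Let $t$ be the maximiser in \eqref{eq:max} for $d=2$. Take $p=1-\varepsilon$, $\lambda=1-t^2\varepsilon$ and $b=\varepsilon t\sqrt{2\gamma}$, and let $\varepsilon\to0$. Then $\Sigma\sim\gamma\varepsilon$, and the three limits above tend to $1$, $\gamma$ and $2(\gamma+t\sqrt{2\gamma})/(1+t^2)$, respectively. Along a diagonal sequence we therefore have $V=W\to1$, $G\to\gamma$ and
\[
\liminf v(f,PQ)\ge1+\gamma+\sqrt{\gamma(\gamma+2)}.
\]
Theorem~\ref{thm:main}(iii) supplies the matching upper bound.

It remains to deduce the last assertion. In (i) with $\theta=1$ and $\gamma=(\sqrt2-1)/2$, the ratio $v(f,PQ)/v(f,P)$ tends to $(1+\sqrt2)/2$. In (ii) with $\gamma=1/4$ it tends to $4/3$. In (i) with $\theta=1$, the quotient $(v(f,PQ)-v(f,P))/D$ tends to $\sqrt{\gamma(\gamma+1)}-\gamma$, which approaches $1/2$ as $\gamma\to\infty$.
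\end{proof}

\begin{rem}
The finiteness of $\Zsp$ is inessential. Replace the points by disjoint intervals of equal length, on each of which the target, the pseudo-priors and the proposals are uniform and $f$ is constant. The sequence $\{f(X_k)\}$ keeps its law, so the same limits occur for models with Lebesgue densities on $\mathbb R$.
\end{rem}

\subsection{The cost of freezing}

We now return to functions of the index and bound the FCC variance from above. Assume that $\rho_m(z)>0$ whenever $\pi(m,z)>0$, and define, with $0/0:=0$,
\[
\chi_m^2:=\int\frac{\pi(z\mid m)^2}{\rho_m(z)}\,\nu(\rmd z)-1,\qquad
\kappa:=\max_{m\ne j}\big(\pi_m\chi_m^2+\pi_j\chi_j^2\big)\in[0,\infty].
\]

\begin{thm}\label{thm:converse}
Let the refreshment kernels be reversible and let $h$ be a nonconstant function of the index, with variance $V$. Then $v(h,PQ)$ exists in $[0,\infty]$, and
\begin{equation}\label{eq:chain}
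V\le v(h,PQ)\le v(h,P)\le(1+2\kappa)V .
\end{equation}
If $n=2$, then $v(h,P)=(1+2\kappa)V$, whether or not $\kappa$ is finite. For each $\kappa\in(0,\infty)$, the supremum of $v(h,P)/v(h,PQ)$ over all models and MCC samplers with this value of $\kappa$ is $1+2\kappa$.
\end{thm}

\begin{proof}
Assume that $\pi(h)=0$. The identity \eqref{eq:bilinear} does not require $G<\infty$, and it holds here with $y=x$ because $Qh=h$. By \eqref{eq:phi} and Fatou's lemma, $v_N(h,PQ)\to V+2|x|_S^2\ge V$. The second inequality in \eqref{eq:chain} is Remark~\ref{rem:recover}.

For the third, we may assume that $\kappa<\infty$. We exhibit a flow, as in Thomson's principle for electrical networks \cite{DS}. The weight $w_j(z):=\pi(j,z)/\rho_j(z)$ has mean $\pi_j$ and variance $\pi_j^2\chi_j^2$ under $\rho_j$, and $\bar\pi(m,u)=w_m(u_m)\prod_j\rho_j(u_j)$. For $(M,U)\sim\bar\pi$ and $Y=(M,U_M)$, put
\[
F:=\sum_{j=1}^nw_j(U_j)\big(h(M)-h(j)\big).
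\]
Since $\bar\pi(m\mid u)\propto w_m(u_m)$, antisymmetry in $(m,j)$ gives $\E[F\mid U]=0$. Given $Y$, the variables $U_j$, $j\ne M$, are independent with laws $\rho_j$, and the term $j=M$ vanishes. Hence $\E[F\mid Y]=h(M)$ and
\begin{align*}
\E[F^2]&=V+\sum_{m,j}\pi_m\pi_j^2\chi_j^2\big(h(m)-h(j)\big)^2\\
&=V+\sum_{m<j}\pi_m\pi_j\big(h(m)-h(j)\big)^2\big(\pi_m\chi_m^2+\pi_j\chi_j^2\big)\le(1+\kappa)V,
\end{align*}
because $V=\sum_{m<j}\pi_m\pi_j(h(m)-h(j))^2$. For $g\in\Ltwo$, \eqref{eq:dirichlet} now yields
\[
2\ip hg=2\,\E\big[F\,\big(g(Y)-\E[g(Y)\mid U]\big)\big]\le\E[F^2]+\ip g{(I-P)g}.
\]
By \eqref{eq:variational} and \eqref{eq:VG}, $V+G=|h|_P^2\le(1+\kappa)V$. This completes the proof of \eqref{eq:chain}.

Next let $n=2$ and $\kappa\le\infty$. Scale $h$ so that $h(1)=\pi_2$ and $h(2)=-\pi_1$; then $V=\pi_1\pi_2$. For $R>0$, take the bounded test function $g(1,z)=w_1(z)\wedge R$, $g(2,z)=-(w_2(z)\wedge R)$. Writing $w_j$ for $w_j(u_j)$, we have
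\[
\ip hg=\beta_R:=\iint w_1w_2\,(w_1\wedge R+w_2\wedge R)\,\rho_1(\rmd u_1)\rho_2(\rmd u_2),
\]
while by \eqref{eq:dirichlet},
\[
\ip g{(I-P)g}=\iint\frac{w_1w_2}{w_1+w_2}\,(w_1\wedge R+w_2\wedge R)^2\,\rho_1(\rmd u_1)\rho_2(\rmd u_2)\le\beta_R .
\]
Thus $V+G=|h|_P^2\ge\beta_R$. As $R\to\infty$, $\beta_R$ increases to
\[
\pi_2\pi_1^2(1+\chi_1^2)+\pi_1\pi_2^2(1+\chi_2^2)=(1+\kappa)V,
\]
which proves the equality for $n=2$.

Finally, \eqref{eq:chain} bounds the ratio by $1+2\kappa$. To approach this value, use the model \eqref{eq:four} with exact refreshment, $h(1)=-h(2)=1$, $\eta$ small and $1-\varepsilon=\eta+\sqrt{\kappa\eta(1-\eta)}$. Then
\[
\chi_1^2=\chi_2^2=\frac{(1-\varepsilon-\eta)^2}{\eta(1-\eta)}=\kappa,
\]
so $v(h,P)=1+2\kappa$. As $\eta\to0$ we have $\ip h\varphi=1-\varepsilon-\eta\to0$ and $\ell(Q\varphi)\to0$, while $|\ell(Qh)|\le1$. Hence $v(h,PQ)\to1$ by \eqref{eq:exact}.
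\end{proof}

\section{Numerical illustrations}
\label{sec:num}

All values in this section come from closed-form expressions; no simulation is involved.

\subsection{A mixture with four states}
\label{sec:four}

Take the model \eqref{eq:four} with $a=5$, $b=1$ and $\varepsilon=\eta=1/4$, with exact refreshment and $f(m,z)=z$. Here $V=7$, $D=3$, $q=1/10$, and
\[
\ip f\varphi=\tfrac14,\qquad\ell(f)=\tfrac25,\qquad\ell(Qf)=\tfrac85,\qquad
\ell(\varphi)=\tfrac7{10},\qquad\ell(Q\varphi)=\tfrac25 .
\]
By \eqref{eq:exact}, $G=1/3$ and
\[
v(f,P)=\frac{23}3<\frac{25}3=v(f,PQ).
\]
The FCC sampler thus estimates $\E[Z]$ more accurately than the CC-type sampler, even before computing time is counted. The bound of Theorem~\ref{thm:main}(i) is $(22+\sqrt{10})/3\approx8.39$, against the true value $8.33$. For nonconstant functions of the index the ranking is the opposite, with $v(h,P)=\frac{11}3V$ and $v(h,PQ)=\frac73V$.

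\subsection{Two Gaussian strata}

In the first experiment of \cite{DMO}, the strata are equally likely, $\pi(\cdot\mid m)=\mathrm N(\mu_m,\sigma^2)$ and $\rho_m=\mathrm N(\tilde\mu_m,\tilde\sigma_m^2)$. A Gaussian integral gives
\[
1+\chi_m^2=\frac{\tilde\sigma_m^2}{\sigma\sqrt{2\tilde\sigma_m^2-\sigma^2}}
\exp\Big(\frac{(\mu_m-\tilde\mu_m)^2}{2\tilde\sigma_m^2-\sigma^2}\Big)
\]
if $2\tilde\sigma_m^2>\sigma^2$, and $\chi_m^2=\infty$ otherwise. The values used there are $\sigma^2=0.2$, $|\mu_m-\tilde\mu_m|=0.5$, $\tilde\sigma_1^2=0.15$ and $\tilde\sigma_2^2=0.25$. They give $\chi_1^2\approx11.92$ and $\chi_2^2\approx1.35$, so Theorem~\ref{thm:converse} yields $v(h,P)\approx14.27\,V$.

If $\tilde\sigma_1^2$ is lowered from $0.15$ to $0.1$, this variance becomes infinite. That of the CC-type sampler stays finite, because its index is a two-state Markov chain with positive transition probabilities. The pseudo-priors of an FCC sampler should therefore not be much narrower than the strata.

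\section{Conclusion}
\label{sec:concl}

The ordering between the MCC and FCC samplers does not extend to the continuous component, but it fails by a bounded amount. Whatever the model, the pseudo-priors and the objective function, positive refreshment increases the asymptotic variance by less than $21\%$, and no refreshment increases it by more than one third. Freezing has no such universal guarantee: for functions of the index, its worst-case cost is exactly the factor $1+2\kappa$.

One constant is left undetermined. For a single Metropolis--Hastings step with $D>V$, that is, one under which the values of $f$ before and after the step are negatively correlated, we have not shown that Theorem~\ref{thm:main}(i) is sharp. The best factor valid for all single Metropolis--Hastings steps thus lies between $(1+\sqrt2)/2$ and $4/3$, whereas two consecutive steps already require $4/3$.

\begin{thebibliography}{99}

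\bibitem{AL} Andrieu, C., Livingstone, S.: Peskun--Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. Ann. Statist. \textbf{49}, 1958--1981 (2021). Numbering as in arXiv:1906.06197

\bibitem{AV} Andrieu, C., Vihola, M.: Establishing some order amongst exact approximations of MCMCs. Ann. Appl. Probab. \textbf{26}, 2661--2696 (2016)

\bibitem{CPS} Caracciolo, S., Pelissetto, A., Sokal, A.D.: Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed endpoints. J. Stat. Phys. \textbf{60}, 1--53 (1990)

\bibitem{CC} Carlin, B.P., Chib, S.: Bayesian model choice via Markov chain Monte Carlo methods. J. R. Stat. Soc. Ser. B \textbf{57}, 473--484 (1995)

\bibitem{DL} Deligiannidis, G., Lee, A.: Which ergodic averages have finite asymptotic variance? Ann. Appl. Probab. \textbf{28}, 2309--2334 (2018)

\bibitem{DMO} Douc, R., Maire, F., Olsson, J.: On the use of Markov chain Monte Carlo methods for the sampling of mixture models: a statistical perspective. Stat. Comput. \textbf{25}, 95--110 (2015). We refer to the version arXiv:1404.0880

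\bibitem{DS} Doyle, P.G., Snell, J.L.: Random Walks and Electric Networks. Mathematical Association of America (1984)

\bibitem{GM} Gagnon, P., Maire, F.: Theoretical guarantees for lifted samplers. arXiv:2405.15952 (2024)

\bibitem{HM} Hobert, J.P., Marchev, D.: A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. Ann. Statist. \textbf{36}, 532--554 (2008)

\bibitem{LWK} Liu, J.S., Wong, W.H., Kong, A.: Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. Biometrika \textbf{81}, 27--40 (1994)

\bibitem{MDO} Maire, F., Douc, R., Olsson, J.: Comparison of asymptotic variances of inhomogeneous Markov chains with application to Markov chain Monte Carlo methods. Ann. Statist. \textbf{42}, 1483--1510 (2014)

\bibitem{RU} Rudolf, D., Ullrich, M.: Positivity of hit-and-run and related algorithms. Electron. Commun. Probab. \textbf{18} (2013). arXiv:1212.4512

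\bibitem{She} Sherlock, C.: Variance bounds and robust tuning for pseudo-marginal Metropolis--Hastings algorithms. arXiv:2411.10785 (2024)

\bibitem{Tie} Tierney, L.: A note on Metropolis--Hastings kernels for general state spaces. Ann. Appl. Probab. \textbf{8}, 1--9 (1998)

\end{thebibliography}

\end{document}
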